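\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Shrink}{Shrink}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof for Optimal Approximate Matrix Multiplication\\ over Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit approximate matrix multiplication (AMM) in the sliding window model. Yao, Chen and Chen gave a deterministic algorithm with correlation error $8\eps$ whose space and amortized update time are $O(\frac{m_x+m_y}{\eps}(\log R+1))$, where $m_x,m_y$ are the column dimensions and $R$ bounds the squared column norms. We give a short, self-contained proof of these guarantees through a simpler algorithm. A rescaling turns the problem into one about positive semidefinite matrices. A closed formula then decides when to save a snapshot and what to save, and a single trace identity bounds both the error and the number of snapshots. The proof also removes the assumption $m_x+m_y=\Omega(\eps^{-2})$ used in the original running time analysis. It extends to time-based windows, and we include an elementary proof of the space lower bound for sequence-based windows.
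\end{abstract}

\section{Introduction}
Products of large matrices underlie regression, clustering and correlation analysis. When the columns of the factors arrive as a stream, approximate matrix multiplication (AMM) replaces the factors by small sketches whose product is nearly the same~\cite{drineas,ye,mroueh}. Often only the latest data matter. The sliding window model~\cite{datar} expresses this by asking for a sketch of the last $N$ columns, so an algorithm has to forget columns that it never stored.

In this problem, pairs $(x_t,y_t)\in\mathbb R^{m_x}\times\mathbb R^{m_y}$ with $1\le\|x_t\|\|y_t\|\le R$ arrive one at a time, and the last $N$ of them form matrices $X_W$ and $Y_W$. We want matrices $A,B$ with $O(1/\eps)$ columns such that $AB^\top\approx X_WY_W^\top$. Write $m=m_x+m_y$. The main theorem of Yao, Chen and Chen~\cite[Theorem~1]{ycc} achieves spectral error $8\eps\|X_W\|_F\|Y_W\|_F$ deterministically, with space and amortized update time $O(\frac m\eps(\log R+1))$. Their Appendix~C derives the time bound under the assumption $m=\Omega(\eps^{-2})$. Xian et al.~\cite{xian} obtained the same space bound concurrently, and Yin et al.~\cite{aero} later gave a randomized algorithm that is faster for small $\eps$. Table~\ref{tab} compares these results.

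\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Algorithms for AMM over sequence-based windows in $O(\frac m\eps(\log R+1))$ space, where $m=m_x+m_y$. Constant factors are omitted.}
\label{tab}
\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
Methods & Amortized update time & Deterministic & Snapshots found by\\ \hline
hDS-COD~\cite{ycc} & $(m/\eps+\eps^{-3})(\log R+1)$ & yes & LDL and SVD\\
ML-SO-COD~\cite{xian} & $(m/\eps+\eps^{-3})(\log R+1)$ & yes & Gram--Schmidt and SVD\\
AeroSketch~\cite{aero} & $(m/\eps)\log m\,(\log R+1)$ & no & randomized iterations\\ \hline
This paper & $(m/\eps)(\log R+1)$ & yes & one matrix--vector product\\ \hline
\end{tabular}
\end{table}

All three earlier algorithms keep a low-rank residual and move its heavy directions into a queue of timestamped \emph{snapshots}. Most of their machinery serves to detect these directions in time and to remove them from a factored residual. In this paper we keep the snapshots and dispense with that machinery. Suppose a positive semidefinite residual $M$ has all eigenvalues below a threshold $\theta$, and we add a growing multiple of $zz^\top$. At the moment an eigenvalue reaches $\theta$, its eigenvector is $(\theta I-M)^{-1}z$. We stop at that moment and save this direction together with the unused part of $z$, so there is no eigenvector to search for. Our contributions are as follows:
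\begin{itemize}
\item We prove the error, sketch size, space and time guarantees of~\cite[Theorem~1]{ycc} for a simpler algorithm. The proof uses only textbook linear algebra and invokes no earlier sketching theorem.
\item Our time bound holds for all $m$ and $\eps$. To our knowledge, this was not previously proved.
\item We derive the time-based upper bound by changing the thresholds, and we prove the sequence-based lower bound from a packing of sign vectors.
\end{itemize}

\section{Related Work}
This section reviews earlier work and identifies the ideas we borrow.

\paragraph{Streaming AMM}
Frequent Directions (FD)~\cite{liberty,ghashami} sketches a covariance matrix by repeatedly shrinking its spectrum. We use its shrinking step and its method of charging error to lost trace. Ye et al.~\cite{ye} solve AMM by stacking $x_t$ on $y_t$ and running FD, with error proportional to $\|X\|_F^2+\|Y\|_F^2$. Co-occurring Directions (COD)~\cite{mroueh,luo} works with the two factors separately and has error proportional to $\|X\|_F\|Y\|_F$. We use the stacking of~\cite{ye} after giving $x_t$ and $y_t$ equal norms. The resulting weights $\|x_t\|\|y_t\|$ are familiar from sampling~\cite{drineas}, and COD also balances the factors it stores.

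\paragraph{Sliding window methods}
Datar et al.~\cite{datar} used geometrically growing blocks for both upper and lower bounds, and Wei et al.~\cite{wei} studied covariance sketches in this model. Snapshots come from the frequent items algorithm of Lee and Ting~\cite{lee}. Yin et al.~\cite{dsfd} combined them with FD and a hierarchy of doubling thresholds to sketch covariance matrices in optimal space. We follow that architecture.

\paragraph{AMM over sliding windows}
The problem was introduced in~\cite{yao24}. The closest works to ours are~\cite{ycc,xian,aero}, each of which builds a COD version of the snapshot method. The first two run an auxiliary sketch and restart every $N$ steps. The observation that the auxiliary sketch can be dropped is due to~\cite{aero}. Our rule for making snapshots differs from those in all of these works. The quantity $z^\top(\theta I-M)^{-1}z$ behind it is classical in the theory of rank-one updates and appears, for example, in the barrier method of Batson, Spielman and Srivastava~\cite{bss}.

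\section{Preliminary}
We fix notation, state the problem, and recall the shrinking step of FD.

\subsection{Notations}
We write $\|x\|$ for the Euclidean norm, and $\|X\|_2$ and $\|X\|_F$ for the spectral and Frobenius norms. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite, and $P\prec Q$ means that it is positive definite. The eigenvalues of an $m\times m$ matrix $M\succeq0$ are $\lambda_1\ge\dots\ge\lambda_m$, and we set $\lambda_i=0$ for $i>m$.

\subsection{Problem Setup}
\begin{defn}[\cite{mroueh}]
A pair $(A,B)$ is an \emph{$\eps$-correlation sketch} of $(X,Y)$ if
\[
\|XY^\top-AB^\top\|_2\le\eps\|X\|_F\|Y\|_F .
\]
\end{defn}
At time $T$ the window is $W=\{s+1,\dots,T\}$, where $s=\max(T-N,0)$. The matrices $X_W$ and $Y_W$ have columns $x_t$ and $y_t$ for $t\in W$. In the \emph{sequence-based} model every pair satisfies $1\le\|x_t\|\|y_t\|\le R$. This includes the case in which all squared column norms lie in $[1,R]$. The \emph{time-based} model also allows $(x_t,y_t)=(0,0)$, which represents a time step without an arrival. The parameters $N$, $R$ and $\eps\in(0,1]$ are known in advance.

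We measure the cost of algorithms as in~\cite{ycc}. Arithmetic is exact, a word holds a real number or a timestamp, and diagonalizing a symmetric $r\times r$ matrix takes $O(r^3)$ time.

\subsection{Frequent Directions}
For an integer $\ell\ge1$ and a matrix $M\succeq 0$ with eigendecomposition $\sum_i\lambda_iu_iu_i^\top$, define
\[
\Shrink(M)=\sum_i\max(\lambda_i-\lambda_\ell,0)\,u_iu_i^\top .
\]
This matrix is positive semidefinite and has rank less than $\ell$. The discarded part $E=M-\Shrink(M)$ has eigenvalues $\min(\lambda_i,\lambda_\ell)$, of which the $\ell$ largest are equal. Hence
\begin{equation}\label{eq:shrink}
E\succeq0\qquad\text{and}\qquad \tr E\ge\ell\,\|E\|_2 .
\end{equation}

\section{Methods}
We first merge the two streams into one. Put
\[
z_t=\sqrt{\|x_t\|\|y_t\|}\begin{bmatrix}x_t/\|x_t\|\\ y_t/\|y_t\|\end{bmatrix}\in\mathbb R^m,
\]
with $z_t=0$ for a zero pair, and let $Z_W$ have columns $z_t$ for $t\in W$. By Cauchy--Schwarz,
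\begin{equation}\label{eq:mass}
F:=\|Z_W\|_F^2=2\sum_{t\in W}\|x_t\|\|y_t\|\le2\|X_W\|_F\|Y_W\|_F .
\end{equation}
The upper right block of $z_tz_t^\top$ is $x_ty_t^\top$, and passing to a block cannot increase the spectral norm. So if $A$ consists of the first $m_x$ rows of a matrix $C$ and $B$ of the remaining $m_y$ rows, then
\begin{equation}\label{eq:block}
\|X_WY_W^\top-AB^\top\|_2\le\|Z_WZ_W^\top-CC^\top\|_2 .
\end{equation}
It remains to approximate $Z_WZ_W^\top$ within $O(\eps F)$.

\subsection{Algorithm Description}
A sketch with threshold $\theta>0$ consists of an $m\times m$ residual $M$, initially zero, and a queue $S$, initially empty. Algorithm~\ref{alg:update} gives the update. If $zz^\top$ fits below the threshold, we add it to $M$. Otherwise we add the fraction $1/\alpha$ of it that raises one eigenvalue exactly to $\theta$. That eigendirection and the rest of $z$ leave together as a snapshot with two columns. The matrices $M$ and $(\theta I-M)^{-1}$ are stored implicitly, as described in Appendix~\ref{app:cost}.

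\begin{algorithm}[ht]
\caption{Update$(z,t)$ with threshold $\theta$ and size parameter $\ell$}
\label{alg:update}
\begin{algorithmic}[1]
\State $v\gets(\theta I-M)^{-1}z$,\quad $\alpha\gets z^\top v$.
\If{$\alpha<1$}
  \State $M\gets M+zz^\top$.
\Else
  \State $c\gets\sqrt\theta\,v/\|v\|$,\quad $M\gets M-cc^\top+zz^\top/\alpha$.\label{line:dump}
  \State Append the snapshot $\bigl[\,c\quad\sqrt{1-1/\alpha}\;z\,\bigr]$ to $S$ with timestamp $t$.
  \State Keep only the newest $3\ell+1$ snapshots in $S$.
\EndIf
\If{$\ell$ divides $t$}
  \State $M\gets\Shrink(M)$.
\EndIf
\end{algorithmic}
\end{algorithm}

Let $M_t$ be the residual after step $t$. Let $D_t=cc^\top+(1-1/\alpha)z_tz_t^\top$ be the snapshot of step $t$ multiplied by its transpose, and let $E_t$ be the part discarded by shrinking at step $t$. Each of $D_t,E_t$ is zero if the corresponding operation does not occur. The next lemma is proved in Appendix~\ref{app:lemma}.

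\begin{lem}\label{lem:step}
For every $t\ge1$ we have $0\preceq M_t\prec\theta I$, $\rank M_t\le2\ell$, and
\begin{equation}\label{eq:step}
M_{t-1}+z_tz_t^\top=M_t+D_t+E_t .
\end{equation}
If step $t$ makes a snapshot, then $\tr D_t\ge\theta$.
\end{lem}

\subsection{Hierarchical Sketch}
The right threshold is about $F/\ell$, and $F$ lies in $[2N,2NR]$ once the window is full. We therefore feed every $z_t$ to one copy of Algorithm~\ref{alg:update} for each of the thresholds
\[
\theta_j=2^{j+1}N/\ell,\qquad j=0,1,\dots,L=\lceil\log_2R\rceil .
\]
We call the $j$-th copy \emph{level $j$}. The levels do not interact and are never restarted.

\paragraph{Query Algorithm}
Call a snapshot \emph{live} if its timestamp lies in $W$. Choose the lowest level whose queue contains at most $3\ell$ live snapshots. Form $C$ from the columns of those snapshots and the columns $\sqrt{\lambda_i}\,u_i$ given by the nonzero eigenvalues and unit eigenvectors of that level's residual. Return the first $m_x$ rows of $C$ as $A$ and the others as $B$.

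\medskip
Our main result follows. Appendix~\ref{app:main} proves the error bound and Appendix~\ref{app:cost} proves the complexity bounds.

\begin{thm}\label{thm:main}
Let $\ell=\lceil2/\eps\rceil$. At every time in the sequence-based model, the hierarchical sketch deterministically returns matrices $A,B$ with at most $8\ell=O(1/\eps)$ columns such that
\[
\|X_WY_W^\top-AB^\top\|_2\le8\eps\,\|X_W\|_F\|Y_W\|_F .
\]
Its space and its amortized time per column are both $O\bigl(\frac{m_x+m_y}{\eps}(\log R+1)\bigr)$.
\end{thm}

For comparison, the proof in~\cite{ycc} maintains two buffers and their Gram matrices, finds snapshots by two LDL decompositions and an SVD, and needs a lemma on aligned pairs to remove them. It then follows the error across restarts and imports the analysis of COD from~\cite{mroueh}. The proof in~\cite{xian} also uses COD, restarts and a removal lemma. The proof in~\cite{aero} avoids restarts, but relies on probabilistic convergence theorems for power iteration and simultaneous iteration, and must compensate for inexact singular vectors. Here \eqref{eq:mass} and \eqref{eq:block} replace COD, and one application of Cauchy--Schwarz justifies both detecting and removing a snapshot. The error bound and the choice of level both follow by summing \eqref{eq:step} and taking the trace.

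\subsection{Time-based model}
With idle time steps, $F$ can be smaller than $2N$. We then use the thresholds $\theta_j=2^{j+1}$ for $0\le j\le L=\max(0,\lceil\log_2(NR/\ell)\rceil)$ and change nothing else. This recovers the time-based upper bound of~\cite{ycc}. The proof is at the end of Appendix~\ref{app:main}.

\begin{corollary}\label{cor:time}
In the time-based model, the error and sketch size bounds of Theorem~\ref{thm:main} hold with space and amortized time per step $O\bigl(\frac{m_x+m_y}{\eps}\log(2+\eps NR)\bigr)$.
\end{corollary}

\section{Lower Bound}
For completeness we also prove the lower bound that accompanies Theorem~\ref{thm:main}, namely~\cite[Theorem~2]{ycc}. As in that paper, the lower bound counts bits while the upper bound counts words. We state explicitly the conditions on $\eps$ and the dimensions, which the construction in~\cite{ycc} also needs.

\begin{thm}\label{thm:lower}
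Let $\eps\le1/4$, $\min(m_x,m_y)\ge\frac1{4\eps}$ and $N\ge\frac1{2\eps}\log_2\frac R\eps$. A deterministic algorithm that returns an $(\eps/9)$-correlation sketch of every full window in the sequence-based model uses $\Omega\bigl(\frac{m_x+m_y}{\eps}(\log R+1)\bigr)$ bits.
\end{thm}

The proof is in Appendix~\ref{app:lower}. It keeps the geometric blocks of~\cite{datar,dsfd,ycc} and, as in~\cite{luo}, takes the columns of $X$ along coordinate axes. The columns of $Y$ need not be orthogonal, so a greedy packing of sign vectors replaces the packing of orthonormal matrices used in~\cite{ycc}.

\section{Conclusion}
We gave a short proof of the space-optimal guarantee for AMM over sliding windows, with a deterministic update time bound that holds in every dimension. The main simplification is to interrupt a rank-one update when it reaches the threshold, where the heavy direction has a closed form. Our analysis assumes exact arithmetic. Since $\theta I-M$ can be close to singular, the floating-point behavior and the empirical performance of the algorithm remain to be studied.

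\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:lemma}
\begin{proof}
We use induction on $t$, starting from $M_0=0$. Write $M=M_{t-1}$, $z=z_t$ and $K=\theta I-M\succ0$. Then $z=Kv$ and $\alpha=v^\top Kv$. Cauchy--Schwarz for the inner product defined by $K$ gives
\begin{equation}\label{eq:cs}
(z^\top u)^2=(v^\top Ku)^2\le\alpha\,u^\top Ku\qquad\text{for all }u\in\mathbb R^m .
\end{equation}
If $\alpha<1$, this shows that $zz^\top\prec K$, so $0\preceq M+zz^\top\prec\theta I$.

If $\alpha\ge1$, then $v\ne0$, and equality holds in \eqref{eq:cs} exactly for the multiples of $v$. Thus $K-zz^\top/\alpha$ is positive semidefinite with kernel spanned by $v$. Equivalently, the largest eigenvalue of $M+zz^\top/\alpha\succeq0$ is $\theta$, and it is simple with eigenvector $v$. Subtracting $cc^\top$ changes this eigenvalue to zero and leaves the others, which lie in $[0,\theta)$. The resulting matrix equals $M+zz^\top-D_t$, and $\tr D_t\ge\|c\|^2=\theta$.

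Shrinking subtracts $E_t$ and keeps the eigenvalues in $[0,\theta)$. This proves \eqref{eq:step} and $0\preceq M_t\prec\theta I$. In both cases above the rank grows by at most one, and every $\ell$ steps shrinking brings it below $\ell$. Hence $\rank M_t\le2\ell$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Consider a level with threshold $\theta$, and let $q$ be the number of snapshots it makes during $W=\{s+1,\dots,T\}$. Summing \eqref{eq:step} over $W$ gives
\begin{equation}\label{eq:sum}
Z_WZ_W^\top-\Bigl(M_T+\sum_{t\in W}D_t\Bigr)=\sum_{t\in W}E_t-M_s .
\end{equation}
Take traces and apply \eqref{eq:shrink} and Lemma~\ref{lem:step}:
\begin{equation}\label{eq:trace}
q\theta+\ell\sum_{t\in W}\|E_t\|_2\le\sum_{t\in W}\tr(D_t+E_t)=F+\tr M_s-\tr M_T\le F+2\ell\theta .
\end{equation}

The queue holds $\min(q,3\ell+1)$ live snapshots. So the level passes the query's test exactly when $q\le3\ell$, and in that case it still holds all $q$ of them. By \eqref{eq:trace}, every level with $\theta\ge F/\ell$ passes. In particular level $L$ passes, since $\theta_L\ge2NR/\ell\ge F/\ell$.

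Now take the level $j$ chosen by the query. The matrix $C$ has at most $2\cdot3\ell+2\ell=8\ell$ columns, and $CC^\top=M_T+\sum_{t\in W}D_t$. Suppose $T\ge N$. If $j>0$, then level $j-1$ failed, so $\theta_j=2\theta_{j-1}<2F/\ell$. If $j=0$, then $\theta_j=2N/\ell\le F/\ell$. In either case \eqref{eq:sum} and \eqref{eq:trace} give
\begin{equation}\label{eq:error}
\|Z_WZ_W^\top-CC^\top\|_2\le\sum_{t\in W}\|E_t\|_2+\|M_s\|_2\le\frac F\ell+2\theta_j+\theta_j\le\frac{7F}\ell .
\end{equation}
If $T<N$, then $M_s=0$, and the same two relations bound the error by $F/\ell$. Finally, $7F/\ell\le7\eps\|X_W\|_F\|Y_W\|_F$ by \eqref{eq:mass}, and \eqref{eq:block} gives the claimed error bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
We still have $\theta_L\ge F/\ell$, so \eqref{eq:error} holds whenever $j>0$. Level $0$ has $\theta=2$ and is exact. Indeed, if $M=0$ and $z\ne0$, then $v=z/2$, $\alpha=\|z\|^2/2\ge1$ and $cc^\top=zz^\top/\alpha$. Hence its residual is always zero, and the right side of \eqref{eq:sum} vanishes. There are $O(\log(2+\eps NR))$ levels, each with the cost given in Appendix~\ref{app:cost}.
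\end{proof}

\section{Complexity analysis of Algorithm~\ref{alg:update}}\label{app:cost}
\paragraph{Space Complexity.}
Let $G=(\theta I-M)^{-1}$. We store each of $M$ and $G-\theta^{-1}I$ as a list of pairs $(\gamma,u)\in\mathbb R\times\mathbb R^m$, representing the sum of the terms $\gamma uu^\top$. Both lists start empty. As shown next, a step appends at most two terms to each list, and shrinking rebuilds each with fewer than $\ell$ terms. The lists therefore never exceed $3\ell$ terms. Together with its queue, a level occupies $O(m\ell)$ words.

\paragraph{Time Complexity.}
Multiplying a vector by $G$ takes $O(m\ell)$ time. When a term $\gamma uu^\top$ is appended to $M$, the Sherman--Morrison formula appends one term to $G$:
\[
(\theta I-M-\gamma uu^\top)^{-1}=G+\frac{\gamma}{1-\gamma\,u^\top Gu}\,(Gu)(Gu)^\top .
\]
The formula is valid when $\theta I-M$ is invertible both before and after the change. In line~\ref{line:dump} we subtract $cc^\top$ first, so by Lemma~\ref{lem:step} this matrix is positive definite throughout. Apart from shrinking, a step thus costs $O(m\ell)$.

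To shrink, write the list for $M$ as $U\Gamma U^\top$, where $U$ has at most $3\ell$ columns and $\Gamma$ is diagonal. Compute a thin QR decomposition $U=QP$ and diagonalize $P\Gamma P^\top$, whose order is at most $\min(m,3\ell)$. This gives the eigendecomposition of $M$ in $O(m\ell^2)$ time and $O(m\ell)$ space. If $(\lambda_i,u_i)$ are the nonzero eigenvalues and unit eigenvectors after shrinking, the new lists consist of the pairs $(\lambda_i,u_i)$ and $\bigl((\theta-\lambda_i)^{-1}-\theta^{-1},u_i\bigr)$, respectively. Shrinking occurs once in $\ell$ steps, so its amortized cost is $O(m\ell)$.

Summing over the $\lceil\log_2R\rceil+1$ levels gives the space and time bounds of Theorem~\ref{thm:main}. A query scans the timestamps and diagonalizes one residual, which takes $O(\ell(L+1)+m\ell^2)$ time and stays within the space bound.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
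\begin{proof}
By symmetry assume $m_x\le m_y$. By Hoeffding's inequality~\cite{hoeffding}, at most an $e^{-m_y/8}$ fraction of $\{\pm1\}^{m_y}$ lies within Hamming distance $m_y/4$ of a given point. Choosing points greedily and dividing by $\sqrt{m_y}$ therefore gives a set $\mathcal U$ of at least $e^{m_y/8}$ unit vectors with pairwise Euclidean distances at least $1$.

Put $k=\lfloor1/(4\eps)\rfloor$, $J=\lfloor\log_2R\rfloor$ and $b=\lfloor N/(4k)\rfloor$. The hypotheses give $1\le k\le m_x$ and $N\ge2k(J+2)$, so $b\ge1$ and $4kb\le N\le8kb$. For $0\le i\le J$ let $w_i=2^ib$ and $n_i=\lceil w_i/R\rceil$. Since $w_i$ is a positive integer, $1\le w_i/n_i\le R$.

Choose any vectors $u_{i,a}\in\mathcal U$ for $0\le i\le J$ and $1\le a\le k$. For each $a$, block $i$ contains $n_i$ copies of the pair $\sqrt{w_i/n_i}\,(e_a,u_{i,a})$, where $e_a$ is the $a$-th coordinate vector. The stream consists of blocks $J,J-1,\dots,0$, followed by copies of one fixed pair of unit vectors. The blocks fit in one window, because their total length is at most
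\[
k(J+1)+2^{J+1}kb/R\le N/2+2kb\le N .
\]

Suppose two different choices $(u_{i,a})$ and $(u'_{i,a})$ lead to the same memory state at the end of block $0$. From then on the algorithm gives the same answers on both streams. Let $i$ be the smallest index at which the choices differ, and consider the full window that begins with the first column of block $i$. In both streams it satisfies
\[
\|X_W\|_F^2=\|Y_W\|_F^2\le2kw_i+N\le10kw_i .
\]
Since they share an answer, the two products $X_WY_W^\top$ differ in spectral norm by at most $2(\eps/9)\cdot10kw_i\le5w_i/9$. But their difference is $w_i\sum_ae_a(u_{i,a}-u'_{i,a})^\top$, which has a row of norm at least $w_i$. This is a contradiction.

Hence there are at least $|\mathcal U|^{k(J+1)}$ memory states, and the algorithm needs $\Omega(m_yk(J+1))=\Omega\bigl(\frac{m_x+m_y}{\eps}(\log R+1)\bigr)$ bits.
\end{proof}

\end{document}
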